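# A SHORT PROOF OF THE LOWER BOUND THEOREM FOR SECOND-ORDER DINI DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a radially upper semicontinuous real function on an open convex set, and let $u$ be a direction with $f'_+(x;u)+f'_+(x;-u)\ge 0$ at every point $x$. V. I. Ivanov proved that each lower bound of the second-order upper Dini derivative in the direction $u$ also bounds the second-order Taylor quotients and the second-order lower Dini derivative from below. We give a direct proof, which maximizes one function and reads the result off the inequality expressing maximality. Its only tool is the Weierstrass theorem. Ivanov's first-order theorem, convexity criterion and Taylor inequality are also proved, under their original hypotheses.

**Keywords**: nonsmooth analysis, second-order Dini directional derivatives, mean value inequality, convex functions

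**2020 MSC**: main 49J52, secondary 26A24, 26A27, 26B25

## 1. FIRST-ORDER DINI DERIVATIVES

In calculus, a bound on a derivative becomes a bound on difference quotients through a mean value theorem. We treat Ivanov's theorems [6] in this way. The main one is Theorem 2 below, and its first-order analogue serves as a model.

Throughout, $X$ is an open convex subset of a real normed space $\mathbf E$, and $\overline{\mathbb R}=[-\infty,+\infty]$. A function $f:X\to\mathbb R$ is *radially upper semicontinuous* (radially u.s.c.) if its restriction to each segment in $X$ is u.s.c. Its upper and lower Dini derivatives at $x\in X$ in the direction $u\in\mathbf E$ are

$$f'_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)}t,\qquad f'_-(x;u)=\liminf_{t\downarrow0}\frac{f(x+tu)-f(x)}t .$$

We use the Weierstrass theorem in the following form.

**(W)** *If $t>0$ and $\psi:[0,t]\to\mathbb R$ is u.s.c. with $\psi(0)=\psi(t)$, then $\psi$ attains its maximum over $[0,t]$ at some $\xi\in[0,t)$.*

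Indeed, an u.s.c. function on a compact interval has a maximizer, and if $t$ is one, then so is $0$.

**Theorem 1** ([6, Theorem 1]). *Let $f:X\to\mathbb R$ be radially u.s.c., $u\in\mathbf E$ and $\alpha\in\overline{\mathbb R}$. Then $f'_+(\cdot\,;u)\ge\alpha$ on $X$ if and only if $f'_-(\cdot\,;u)\ge\alpha$ on $X$. In that case $f(x+tu)-f(x)\ge\alpha t$ whenever $t>0$ and $x,\,x+tu\in X$.*

*Proof.* Let $f'_+(\cdot\,;u)\ge\alpha$. Put $p=t^{-1}(f(x+tu)-f(x))$ and apply (W) to $\psi(s)=f(x+su)-ps$. At the maximizer we get $\alpha\le f'_+(x+\xi u;u)\le p$. This is the stated inequality, and $t\downarrow0$ gives $f'_-(x;u)\ge\alpha$. The converse follows from $f'_-\le f'_+$. □

This first-order argument is known. It is the usual proof of the semicontinuous mean value inequality; see Diewert [1] and Lassonde [7, Proposition 1]. Theorem 1 is not used below.

## 2. SECOND-ORDER DINI DERIVATIVES

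For $t>0$ and $x,\,x+tu\in X$, introduce the Taylor quotients

$$R_\pm(x,t)=2t^{-2}\bigl(f(x+tu)-f(x)-tf'_\pm(x;u)\bigr),$$

where the dependence on $u$ is suppressed. The second-order Dini derivatives are

$$f''_+(x;u)=\limsup_{t\downarrow0}R_+(x,t),\qquad f''_-(x;u)=\liminf_{t\downarrow0}R_-(x,t).$$

As in [6], infinite values are allowed. If a first derivative equals $\pm\infty$, the corresponding quotient equals $\mp\infty$ for every $t$.

We write the hypothesis $f'_+(x;u)+f'_+(x;-u)\ge0$ as

$$f'_+(x;u)\ge -f'_+(x;-u)\quad\text{for all }x\in X. \tag{2.1}$$

The two forms agree whenever the sum is defined, and the inequality in (2.1) is true when the sum is $\infty-\infty$. Thus every reading of the hypothesis is covered.

The next statement is [6, Theorem 2], supplemented by the mean value inequality (2.2).

**Theorem 2.** *Let $f:X\to\mathbb R$ be radially u.s.c., and let $u\in\mathbf E$ satisfy (2.1). Whenever $t>0$ and $x,\,x+tu\in X$, there is $\xi\in[0,t)$ with*

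$$f''_+(x+\xi u;u)\le R_+(x,t). \tag{2.2}$$

*Consequently, if $\alpha\in\overline{\mathbb R}$ and $f''_+(\cdot\,;u)\ge\alpha$ on $X$, then*

$$f(x+tu)-f(x)-tf'_+(x;u)\ge\tfrac12\alpha t^2 \tag{2.3}$$

*for all such $x,t$, and $f''_-(\cdot\,;u)\ge\alpha$ on $X$. Conversely, if $f'_+(\cdot\,;u)=f'_-(\cdot\,;u)$ and $f''_-(\cdot\,;u)\ge\alpha$ on $X$, then $f''_+(\cdot\,;u)\ge\alpha$ on $X$.*

*Proof.* Put $p=f'_+(x;u)$ and $\beta=R_+(x,t)$. If $p$ is infinite, then $R_+(x,\cdot)$ is constant and $\xi=0$ satisfies (2.2). Otherwise the u.s.c. function

$$\psi(s)=f(x+su)-ps-\tfrac12\beta s^2,\qquad 0\le s\le t,$$

has $\psi(0)=\psi(t)$, so by (W) it has a maximizer $\xi\in[0,t)$. With $y=x+\xi u$ and $q=p+\beta\xi$, the inequality $\psi(\xi+h)\le\psi(\xi)$ reads

$$f(y+hu)-f(y)-qh\le\tfrac12\beta h^2,\qquad -\xi\le h\le t-\xi. \tag{2.4}$$

Here $q=f'_+(y;u)$. For $\xi=0$ this is the definition of $p$. For $\xi>0$, divide (2.4) by $|h|$, let $h\to0$ from each side, and use (2.1):

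$$q\le -f'_+(y;-u)\le f'_+(y;u)\le q .$$

So (2.4) says that $R_+(y,h)\le\beta$ for $0<h\le t-\xi$, and $h\downarrow0$ gives (2.2).

If $f''_+(\cdot\,;u)\ge\alpha$, then $f'_-\le f'_+$ and (2.2) yield $R_-(x,t)\ge R_+(x,t)\ge\alpha$. This gives both (2.3) and $f''_-(x;u)\ge\alpha$. In the converse $R_-=R_+$, whence $f''_+\ge f''_-\ge\alpha$. □

Subtracting a parabola, taking a maximizer and fixing the slope there by (2.1) are steps of Ivanov's proof. He applies them to extend a theorem of Huang and Ng [5] on regular locally Lipschitz functions. The difference here is the choice of $\beta$, which is borrowed from the textbook proof of Taylor's formula with Lagrange remainder.

In [6], $\beta$ ranges over all numbers below $\alpha$, and the set where $\psi(s)>\psi(0)$ is shown to be a whole interval. That requires a sequence in this set tending to $0$, a hypothetical point outside it, a proof that the maximizer is interior, a computation of the first and second Dini derivatives of $\psi$ to reach a contradiction, and the limit $\beta\uparrow\alpha$. When $\beta$ is the Taylor quotient itself, all of these steps disappear. A maximizer at $0$ is as useful as an interior one, and $\alpha$ enters only after (2.2) is proved.

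**Remark 1.** For finite $\alpha$, another route to (2.3) is to show that $f(x+su)-\frac12\alpha s^2$ is convex in $s$ and then apply the tangent inequality. Convexity criteria for radially u.s.c. functions in terms of $f'_+$ and $f''_+$ are given by Ginchev and Ivanov [3]. Such a criterion, however, contains the difficulty. Proving it by Schwarz's classical maximum argument takes the same analysis of a maximizer as above, together with a quadratic perturbation, a contradiction and a passage to the limit.

**Example 1.** Inequalities (2.2) and (2.3) can fail if (2.1) is violated at a single point. For $f(x)=-|x|$ on $\mathbb R$ and $u=1$, the violation occurs only at $0$. Here $f''_+(\cdot\,;1)\equiv0$, whereas $R_+(-1,2)=-1$.

The convexity criterion is deduced from (2.3) as in [6]. Its strict part now follows from (2.2), without returning to the proof of Theorem 2.

**Theorem 3** ([6, Theorem 3]). *A radially u.s.c. function $f:X\to\mathbb R$ is convex if and only if, for every $u\in\mathbf E$, condition (2.1) holds and $f''_+(\cdot\,;u)\ge0$ on $X$. If in addition $f''_+(\cdot\,;u)>0$ on $X$ for every $u\ne0$, then $f$ is strictly convex.*

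*Proof.* For convex $f$, the quotient $t^{-1}(f(x+tu)-f(x))$ is nondecreasing in $t\neq0$. This gives (2.1) and $R_+\ge0$, hence $f''_+\ge0$.

Conversely, take distinct $x_0,x_1\in X$ and $\lambda\in(0,1)$. Put $u=x_1-x_0$ and $z=x_0+\lambda u$. By (2.1), and by (2.3) with $\alpha=0$ in the directions $\pm u$,

$$\frac{f(z)-f(x_0)}{\lambda}\le -f'_+(z;-u)\le f'_+(z;u)\le\frac{f(x_1)-f(z)}{1-\lambda}.$$

Hence $f(z)\le(1-\lambda)f(x_0)+\lambda f(x_1)$. Under the additional hypothesis, (2.2) gives $R_+(z,1-\lambda)>0$, so the last inequality of the display is strict. □

On a closed interval one can dispense with any assumption on the second derivative at the left endpoint. For this we equalize the end values of $\psi$ by adjusting $p$ instead of $\beta$.

**Theorem 4.** *Let $a<b$, and let $\varphi:[a,b]\to\mathbb R$ be u.s.c. with $\varphi'_+(x;1)\ge-\varphi'_+(x;-1)$ for $a<x<b$. Put $m=\inf_{a<x<b}\varphi''_+(x;1)$. Then*

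$$\varphi(b)-\varphi(a)-(b-a)\varphi'_+(a;1)\ge\tfrac12m(b-a)^2 .$$

*Proof.* We may assume $[a,b]=[0,t]$ and $m>-\infty$. For real $\beta<m$ put

$$p=t^{-1}(\varphi(t)-\varphi(0))-\tfrac12\beta t .$$

By (W), the function $\psi(s)=\varphi(s)-ps-\frac12\beta s^2$ has a maximizer $\xi\in[0,t)$. The case $\xi>0$ in the proof of Theorem 2 is valid for arbitrary real $p,\beta$, and would give $\varphi''_+(\xi;1)\le\beta<m$. Therefore $\xi=0$, and so $\varphi'_+(0;1)\le p$. This means that $\varphi(t)-\varphi(0)-t\varphi'_+(0;1)\ge\frac12\beta t^2$. Let $\beta\uparrow m$. □

Theorem 4 contains [6, Theorem 4], where the constant is the minimum of $m$ and the analogous infimum for the direction $-1$.

According to [6], results related to Theorems 3 and 4, for other derivatives, appear in Ginchev and Ivanov [2]. We also recall a Taylor inequality with an intermediate point, of the form (2.2), stated for differentiable functions in [4], so no novelty is claimed for that form. The full texts of [1]–[5] were not consulted, and the step-by-step comparison after Theorem 2 refers to [6].
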